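\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ul}{\lfloor t/\Delta_n\rfloor}

\begin{document}

\title[Realised covariation in Hilbert space by Gaussian averaging]{A one-dimensional proof of the law of large numbers for realised covariation in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
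This article gives a short proof of the weak law of large numbers of Benth, Schroers and Veraart for the semigroup-adjusted realised covariation, including the rate of convergence in the Hilbert-Schmidt norm. We bound the error of the realised variance of a real martingale and integrate this bound over a Gaussian direction. The argument uses no inequality for vector-valued martingales, no compactness and no continuity of the volatility, and it yields explicit constants.
\end{abstract}

\maketitle

\section{Introduction}

Sums of squared increments are the standard means of measuring volatility from high-frequency data. For semimartingales in finite dimensions their asymptotic behaviour is well understood, see for instance \cite{BNS2004} and the monograph by \cite{JP2012}.

The theory was carried over to a separable Hilbert space $H$ by \cite{BSV2020}. They studied stochastic convolutions
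\begin{equation}\label{eq:Y}
Y_t=\int_0^t\cS(t-s)\sigma_s\,dW_s,
\end{equation}
where $\cS$ is a strongly continuous semigroup, $W$ a $Q$-Wiener process and $\sigma$ an operator-valued volatility. For $t_i=i\Delta_n$ and $\Delta_n=1/n$, they introduced the \emph{semigroup-adjusted realised covariation}
\begin{equation}\label{eq:SARCV}
SARCV^n_t:=\sum_{i=1}^{\ul}\bigl(Y_{t_i}-\cS(\Delta_n)Y_{t_{i-1}}\bigr)^{\otimes2}.
\end{equation}
Their main result, Theorem 3.3, bounds the expected uniform Hilbert-Schmidt distance between \eqref{eq:SARCV} and $\int_0^t\sigma_sQ\sigma_s^*ds$ and states that it tends to zero. The proof freezes the integrand at the grid points, estimates four error terms and relies on the Arzel\`a-Ascoli theorem.

Subsequently, the regularity conditions on $\sigma$ were removed in the journal version \citep{BSV2022}, a central limit theorem was obtained in \cite{BSV2024}, and jumps were included by \cite{S2024}. In this later work the error is split into just two parts, a sum of operator-valued martingale differences and a bias caused by the semigroup, see \citet[Remark 3.8]{S2024}. We take this splitting from there.

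Our aim is to show that the first part is a one-dimensional matter. Evaluated at a vector $h$, its quadratic form is the error of the realised variance of a real martingale. The elementary bound for that error has squared quadratic forms in $h$ on \emph{both} sides. If we integrate in $h$ against a standard Gaussian measure, the left side controls the Hilbert-Schmidt norm and the right side is controlled by traces, with constants that do not depend on the dimension. This is the required estimate.

Both ingredients are classical. Averaging a scalar inequality over directions goes back to \cite{MZ1939}, who treated linear operators. The use of Hermite polynomials for moment bounds of continuous martingales is also well known, cf.\ \cite{D1976} and \citet[Chapter IV]{RY1999}. To our knowledge, they have not been combined to prove this law of large numbers. Our contribution is the proof: that the hypotheses of \cite{BSV2020} can be weakened is known from the articles above.

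Section \ref{sec:prelim} fixes the notation and records a Gaussian identity. The law of large numbers is stated in Section \ref{sec:LLN}, and Section \ref{sec:appl} lists the resulting rates in some special cases. The proofs are given in Section \ref{sec:proofs} and compared with the earlier ones in Section \ref{sec:disc}.

\section{Notation and some preliminary results}\label{sec:prelim}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\Prob)$ under the usual conditions. The Hilbert spaces $U$ and $H$ are real and separable. We write $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert-Schmidt norms, and $x^{\otimes2}=\langle x,\cdot\rangle x$. Both norms are invariant under taking adjoints, $\|B\|_{\op}\le\|B\|_{\HS}$, and $\|BC\|_{\HS}$ is bounded by each of $\|B\|_{\op}\|C\|_{\HS}$ and $\|B\|_{\HS}\|C\|_{\op}$.

\subsection{Hilbert-space-valued stochastic integrals}

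Let $W$ be a $U$-valued Wiener process for this filtration, with trace-class covariance $Q$. By $\mathcal L_{2,T}$ we denote the predictable $L(U,H)$-valued processes $\Phi$ with $\EE\int_0^T\|\Phi_sQ^{1/2}\|_{\HS}^2ds<\infty$. For such $\Phi$, the integral $X_t=\int_0^t\Phi_sdW_s$ is a continuous $H$-valued process, and bounded deterministic operators may be moved under the integral sign. For each $h\in H$, the real process $\langle X,h\rangle$ is a square-integrable martingale with quadratic variation
\begin{equation}\label{eq:qv}
[\langle X,h\rangle]_t=\int_0^t\langle\Phi_sQ\Phi_s^*h,h\rangle\,ds .
\end{equation}
These facts come with the construction of the integral, see \citet[Chapter 4]{DPZ2014}.

\subsection{Gaussian averages of quadratic forms}

Fix an orthonormal basis $(e_j)$ of $H$. Let $P_d$ be the orthogonal projection onto $H_d=\operatorname{span}\{e_j:j\le d\}$, and let $\gamma_d$ be the standard Gaussian measure on $H_d$. Note that $\|P_dBP_d\|_{\HS}^2=\sum_{j,k\le d}\langle Be_j,e_k\rangle^2$ increases to $\|B\|_{\HS}^2$.

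\begin{lemma}\label{lem:gauss}
Let $B\in L(H)$ be symmetric, and let $A\in L(H)$ be symmetric, non-negative and of trace class. Then
\[
\int\langle Bh,h\rangle^2\gamma_d(dh)\ge2\|P_dBP_d\|_{\HS}^2,
\qquad
\int\langle Ah,h\rangle^2\gamma_d(dh)\le3(\Tr A)^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $P_dBP_d$ on $H_d$. Under $\gamma_d$, the form $\langle Bh,h\rangle$ has the law of $\sum_j\lambda_j\xi_j^2$ with independent standard normal $\xi_j$. Its second moment is therefore $(\sum_j\lambda_j)^2+2\sum_j\lambda_j^2$, which gives the first bound. For $B=A$ the $\lambda_j$ are non-negative with sum at most $\Tr A$, which gives the second.
\end{proof}

\section{The weak law of large numbers}\label{sec:LLN}

Fix $T>0$. Let $Y$ be given by \eqref{eq:Y}, where $\cS$ is a $C_0$-semigroup on $H$ and $\sigma\in\mathcal L_{2,T}$. We abbreviate
\[
G_s:=\sigma_sQ^{1/2},\qquad \Sigma_s:=G_sG_s^*=\sigma_sQ\sigma_s^*,\qquad M:=\sup_{x\in[0,1]}\|\cS(x)\|_{\op}<\infty .
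\]
The quantity to be estimated is
\[
\cE_n(T):=\sup_{0\le t\le T}\Bigl\|SARCV^n_t-\int_0^t\Sigma_s\,ds\Bigr\|_{\HS}.
\]

\subsection{Technical assumptions}

We recall the three hypotheses of \cite{BSV2020}, with their numbering. Our theorem needs only the second.

\begin{assumption}\label{as:holder}
There are $\alpha>0$ and $C_1(T)>0$ with $\EE[\|G_t-G_s\|_{\HS}^2]^{1/2}\le C_1(T)|t-s|^\alpha$ for $s,t\in[0,T]$.
\end{assumption}

\begin{assumption}\label{as:moment}
There is $C_2(T)>0$ with $\EE[\|G_s\|_{\HS}^4]\le C_2(T)$ for $s\in[0,T]$.
\end{assumption}

\begin{assumption}\label{as:factor}
Either (a) $G_s=\mathcal K_s\mathcal T$, with a Hilbert-Schmidt operator $\mathcal T$ and a square-integrable, mean-square continuous process $\mathcal K$ of compact operators, or (b) $\cS$ is uniformly continuous.
\end{assumption}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:moment} hold and put
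\[
b_n(T):=\sup_{r\in[0,T]}\EE\Bigl[\sup_{x\in[0,\Delta_n]}\|(I-\cS(x))\sigma_rQ^{1/2}\|_{\op}^2\Bigr].
\]
Then, for all $n\in\N$,
\begin{equation}\label{eq:rate}
\EE[\cE_n(T)]\le L(T)\bigl(\Delta_n^{1/2}+b_n^{1/2}(T)\bigr),
\end{equation}
where $L(T)=13M^2\sqrt{TC_2(T)}+(1+M)\,T\,C_2(T)^{1/4}$. Moreover,
\[
\lim_{n\to\infty}\EE[\cE_n(T)]=0 .
\]
\end{theorem}

The proof is given in Section \ref{sec:mainproof}. We first relate the statement to the original one.

\begin{remark}\label{rem:alpha}
Theorem 3.3 of \cite{BSV2020} asserts, under Assumptions \ref{as:holder}--\ref{as:factor}, the same limit and the bound \eqref{eq:rate} with $\Delta_n^\alpha$ in place of $\Delta_n^{1/2}$. Theorem \ref{thm:main} gives the limit for every $\alpha$. It gives the bound for every $\alpha\le1/2$, since then $\Delta_n^{1/2}\le\Delta_n^\alpha$.

For $\alpha>1/2$ the bound with $\Delta_n^\alpha$ is false. Take $U=H=\R$ and $Q=\sigma_s=\cS(s)=1$. All three assumptions hold, with any $\alpha$, and $b_n(1)=0$. By the central limit theorem, $\Delta_n^{-1/2}(SARCV^n_1-1)$ converges in law to $N(0,2)$, so that
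\[
\liminf_{n\to\infty}\Delta_n^{-1/2}\,\EE[\cE_n(1)]\ge2/\sqrt\pi .
\]
The original exponent must therefore be read as $\min(\alpha,1/2)$, and the exponent in \eqref{eq:rate} cannot be improved.
\end{remark}

\subsection{Extension by localisation}

The same estimates cover a drift and an initial value. They also recover the law of large numbers without moment conditions, as stated in \citet[Theorem 3.1]{BSV2024}.

\begin{corollary}\label{cor:local}
Let $\beta$ and $\sigma$ be predictable with $\int_0^T(\|\beta_s\|+\|G_s\|_{\HS}^2)\,ds<\infty$ almost surely, and replace \eqref{eq:Y} by
\[
Y_t=\cS(t)Y_0+\int_0^t\cS(t-s)\beta_s\,ds+\int_0^t\cS(t-s)\sigma_s\,dW_s .
\]
Then $\cE_n(T)\to0$ in probability. If Assumption \ref{as:moment} holds and $\EE\int_0^T\|\beta_s\|^2ds<\infty$, then the conclusions of Theorem \ref{thm:main} hold with a larger constant $L(T)$.
\end{corollary}

\section{Applications}\label{sec:appl}

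Under Assumption \ref{as:moment}, any bound $b_n(T)=\mathcal O(\Delta_n^{2\kappa})$ gives the rate $\Delta_n^{\min(\kappa,1/2)}$. In the martingale case $\cS\equiv I$ we have $b_n(T)=0$. If $\cS$ has a bounded generator $\mathcal A$, then $\|I-\cS(x)\|_{\op}\le M\|\mathcal A\|_{\op}\,x$ for $x\le1$, and we may take $\kappa=1$. In both cases the rate is $\Delta_n^{1/2}$, however rough the volatility is in time. For the shift semigroup on a space of forward curves, bounds on $b_n(T)$ are discussed in \citet[Section 4.1.3]{BSV2020}.

\section{Proofs}\label{sec:proofs}

Throughout, $J_i:=(t_{i-1},t_i\wedge T]$ for $1\le i\le\lceil T/\Delta_n\rceil$. These intervals partition $(0,T]$, and only the last one can be shorter than $\Delta_n$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Set $\cS_n(s):=\cS(t_i-s)$ for $s\in J_i$, and
\[
X_t:=\int_0^t\cS_n(s)\sigma_s\,dW_s,\qquad \Sigma^n_s:=\cS_n(s)\Sigma_s\cS_n(s)^* .
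\]
The integrand belongs to $\mathcal L_{2,T}$, because $\cS_n$ is piecewise strongly continuous and bounded by $M$. The semigroup property gives $Y_{t_i}-\cS(\Delta_n)Y_{t_{i-1}}=X_{t_i}-X_{t_{i-1}}$ for $t_i\le T$. Hence
\begin{equation}\label{eq:split}
\cE_n(T)\le\sup_{t\le T}\|R_t\|_{\HS}+\int_0^T\|\Sigma^n_s-\Sigma_s\|_{\HS}\,ds,
\end{equation}
with the symmetric operators
\[
R_t:=\sum_{i=1}^{\ul}(X_{t_i}-X_{t_{i-1}})^{\otimes2}-\int_0^t\Sigma^n_s\,ds .
\]
We begin with the one-dimensional estimate.

\begin{lemma}\label{lem:scalar}
Let $m$ be a real continuous square-integrable martingale on $[0,T]$ with $m_0=0$, and let $a_i$ be the increment of $[m]$ over $J_i$. Then
\[
\EE\Bigl[\sup_{t\le T}\Bigl(\sum_{i=1}^{\ul}(m_{t_i}-m_{t_{i-1}})^2-[m]_t\Bigr)^2\Bigr]\le100\sum_i\EE[a_i^2].
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. The Hermite polynomial $p(x,u)=x^4-6x^2u+3u^2$ satisfies $\partial_up+\frac12\partial_x^2p=0$ and
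\begin{equation}\label{eq:poly}
(x^2-u)^2+(x^2-5u)^2=2p(x,u)+20u^2 .
\end{equation}
For $t_i\le T$ and $s\in[t_{i-1},t_i]$, put $x_s=m_s-m_{t_{i-1}}$ and $u_s=[m]_s-[m]_{t_{i-1}}$. By It\^o's formula, $p(x_s,u_s)$ is a local martingale starting at zero. Taking expectations in \eqref{eq:poly} along a localising sequence, and using $u_s\le a_i$ and Fatou's lemma, we get
\[
\EE[\zeta_i^2]\le20\,\EE[a_i^2],\qquad\text{where }\zeta_i:=(m_{t_i}-m_{t_{i-1}})^2-a_i .
\]
Since $m$ and $m^2-[m]$ are martingales, $\EE[\zeta_i\mid\mathcal F_{t_{i-1}}]=0$. Doob's inequality thus yields
\[
\EE\Bigl[\max_{k\le T/\Delta_n}\Bigl(\sum_{i\le k}\zeta_i\Bigr)^2\Bigr]\le4\sum_{i\le T/\Delta_n}\EE[\zeta_i^2]\le80\sum_i\EE[a_i^2].
\]
The difference in the statement deviates from $\sum_{i\le\ul}\zeta_i$ by at most $\max_ia_i\le(\sum_ia_i^2)^{1/2}$. The claim follows from Minkowski's inequality, as $\sqrt{80}+1<10$.
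\end{proof}

Averaging turns this into a bound for the first term of \eqref{eq:split}.

\begin{proposition}\label{prop:mart}
For every $\sigma\in\mathcal L_{2,T}$,
\[
\EE\Bigl[\sup_{t\le T}\|R_t\|_{\HS}^2\Bigr]\le150M^4\sum_i\EE\Bigl[\Bigl(\int_{J_i}\|G_s\|_{\HS}^2ds\Bigr)^2\Bigr].
\]
\end{proposition}

\begin{proof}
Let $A_i:=\int_{J_i}\Sigma^n_sds$. By \eqref{eq:qv}, Lemma \ref{lem:scalar} for $m=\langle X,h\rangle$ reads
\[
\EE\Bigl[\sup_{t\le T}\langle R_th,h\rangle^2\Bigr]\le100\sum_i\EE\bigl[\langle A_ih,h\rangle^2\bigr],\qquad h\in H .
\]
The supremum is jointly measurable in $(\omega,h)$, since $R$ is right-continuous. We integrate against $\gamma_d$. Tonelli's theorem and Lemma \ref{lem:gauss} give
\[
2\,\EE\Bigl[\sup_{t\le T}\|P_dR_tP_d\|_{\HS}^2\Bigr]
\le\int\EE\Bigl[\sup_{t\le T}\langle R_th,h\rangle^2\Bigr]\gamma_d(dh)
\le300\sum_i\EE\bigl[(\Tr A_i)^2\bigr].
\]
Now let $d\to\infty$ by monotone convergence, and note that
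\[
\Tr A_i=\int_{J_i}\|\cS_n(s)G_s\|_{\HS}^2ds\le M^2\int_{J_i}\|G_s\|_{\HS}^2ds.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $D^n_s:=(\cS_n(s)-I)G_s$ and
\[
K_q:=\EE\int_0^T\|G_s\|_{\HS}^qds,\qquad c_n:=\EE\int_0^T\|D^n_s\|_{\op}^2ds .
\]
The identity $\Sigma^n_s-\Sigma_s=D^n_s(\cS_n(s)G_s)^*+G_s(D^n_s)^*$ shows that $\|\Sigma^n_s-\Sigma_s\|_{\HS}\le(1+M)\|D^n_s\|_{\op}\|G_s\|_{\HS}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:bias}
\EE\int_0^T\|\Sigma^n_s-\Sigma_s\|_{\HS}\,ds\le(1+M)\sqrt{K_2c_n}.
\end{equation}
The same inequality bounds the sum in Proposition \ref{prop:mart} by $\Delta_nK_4$. As $150<13^2$, we obtain from \eqref{eq:split} that
\begin{equation}\label{eq:final}
\EE[\cE_n(T)]\le13M^2\sqrt{K_4\Delta_n}+(1+M)\sqrt{K_2c_n}.
\end{equation}
This proves \eqref{eq:rate}, because $K_4\le TC_2(T)$, $K_2\le T\sqrt{C_2(T)}$ and $c_n\le Tb_n(T)$.

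Finally, for an orthonormal basis $(f_k)$ of $U$,
\begin{equation}\label{eq:dct}
c_n\le\EE\int_0^T\sum_k\|(\cS_n(s)-I)G_sf_k\|^2ds\longrightarrow0
\end{equation}
by dominated convergence. Indeed, each summand tends to zero by strong continuity and is at most $(1+M)^2\|G_sf_k\|^2$, while $K_2<\infty$. So the right side of \eqref{eq:final} tends to zero.
\end{proof}

\begin{remark}
We did not need that $b_n(T)\to0$, but under Assumptions \ref{as:holder} and \ref{as:moment} this follows in the same way. Let $\varphi_n(r)$ be the square root of the expectation in the definition of $b_n(T)$. The domination used in \eqref{eq:dct} gives $\varphi_n(r)\to0$ for each $r$. The convergence is uniform on $[0,T]$, since $|\varphi_n(r)-\varphi_n(r')|\le(1+M)C_1(T)|r-r'|^\alpha$ for all $n$.
\end{remark}

\subsection{Proof of Corollary \ref{cor:local}}

\begin{proof}
Suppose first that $K_2<\infty$. The initial value cancels in \eqref{eq:SARCV}, and the drift adds $y_i:=\int_{J_i}\cS_n(s)\beta_sds$ to the increment $X_{t_i}-X_{t_{i-1}}$. Summing over $i\le T/\Delta_n$, put $V_n:=\sum_i\|X_{t_i}-X_{t_{i-1}}\|^2$ and $Z_n:=\sum_i\|y_i\|^2$. Then $\EE[V_n]\le M^2K_2$ by the It\^o isometry, and $Z_n\le M^2\sum_i(\int_{J_i}\|\beta_s\|ds)^2$. Since $\|(x+y)^{\otimes2}-x^{\otimes2}\|_{\HS}\le\|y\|^2+2\|x\|\|y\|$, the drift changes $\EE[\cE_n(T)]$ by at most
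\begin{equation}\label{eq:drift}
\EE\bigl[Z_n+2\sqrt{V_nZ_n}\bigr]\le\EE[Z_n]+2M\sqrt{K_2\,\EE[Z_n]}.
\end{equation}
If $\EE\int_0^T\|\beta_s\|^2ds<\infty$, then $\EE[Z_n]=\mathcal O(\Delta_n)$, and the second assertion follows.

For the first assertion, let $g_s:=\|\beta_s\|+\|G_s\|_{\HS}^2$. If $\int_0^Tg_sds\le k$ for a constant $k$, then
\[
\sum_i\EE\Bigl[\Bigl(\int_{J_i}g_sds\Bigr)^2\Bigr]\le k\,\EE\Bigl[\max_i\int_{J_i}g_sds\Bigr]\longrightarrow0,
\]
by the uniform continuity of $t\mapsto\int_0^tg_sds$ and bounded convergence. Hence $\EE[\cE_n(T)]\to0$ by \eqref{eq:split}, Proposition \ref{prop:mart}, \eqref{eq:bias}, \eqref{eq:dct} and \eqref{eq:drift}, all of which require only $K_2<\infty$. In general, multiply $\beta$ and $\sigma$ by $\mathbf 1_{[0,\tau_k]}$, where $\tau_k:=\inf\{t\le T:\int_0^tg_sds\ge k\}\wedge T$. Almost surely, this leaves $\cE_n(T)$ unchanged on $\{\tau_k=T\}$. Thus $\limsup_n\Prob(\cE_n(T)>\epsilon)\le\Prob(\tau_k<T)$ for every $\epsilon>0$, and the right side vanishes as $k\to\infty$.
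\end{proof}

\section{Discussion and outlook}\label{sec:disc}

Beyond the basic properties of the stochastic integral, the proof of Theorem \ref{thm:main} takes two results from stochastic analysis: It\^o's formula and Doob's $L^2$-inequality, both for real processes.

In \cite{BSV2020}, freezing the integrand creates two of the four error terms, and it is the reason for the H\"older exponent in the rate and for Assumption \ref{as:factor}. The splitting \eqref{eq:split} from the later literature already avoids this. To estimate $R$ directly as a sum of operator-valued martingale differences, however, one still calls on the operator angle bracket to identify the compensator, on a fourth-moment inequality of Burkholder-Davis-Gundy type for $H$-valued integrals, and on a maximal inequality for martingales of Hilbert-Schmidt operators. None of these is used here. The fourth-moment bound comes from the polynomial identity \eqref{eq:poly}, and the passage from $\R$ to $H$ takes only the mean and variance of a weighted sum of $\chi^2$ variables. Uniform convergence of the semigroup on compact sets is not needed either, because \eqref{eq:dct} treats the basis vectors, time and chance by a single application of dominated convergence.

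The averaging step uses nothing about $X$ except that the scalar bound compares squared quadratic forms in $h$. It may therefore be useful for other covariation estimators whose one-dimensional error bounds have this shape.

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen and Shephard(2004)]{BNS2004}
Barndorff-Nielsen, O. E. and Shephard, N. (2004). Econometric analysis of realized covariation: high frequency based covariance, regression, and correlation in financial economics. \emph{Econometrica} 72, 885--925.

\bibitem[Benth et~al.(2020)]{BSV2020}
Benth, F. E., Schroers, D. and Veraart, A. E. D. (2020). A weak law of large numbers for realised covariation in a Hilbert space setting. arXiv:2011.13030, version of November 2020.

\bibitem[Benth et~al.(2022)]{BSV2022}
Benth, F. E., Schroers, D. and Veraart, A. E. D. (2022). A weak law of large numbers for realised covariation in a Hilbert space setting. \emph{Stochastic Process. Appl.} 145, 241--268.

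\bibitem[Benth et~al.(2024)]{BSV2024}
Benth, F. E., Schroers, D. and Veraart, A. E. D. (2024). A feasible central limit theorem for realised covariation of SPDEs in the context of functional data. \emph{Ann. Appl. Probab.} 34. Numbering as in arXiv:2205.03927.

\bibitem[Da~Prato and Zabczyk(2014)]{DPZ2014}
Da Prato, G. and Zabczyk, J. (2014). \emph{Stochastic Equations in Infinite Dimensions}, 2nd edn. Cambridge University Press.

\bibitem[Davis(1976)]{D1976}
Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Math. J.} 43, 697--704.

\bibitem[Jacod and Protter(2012)]{JP2012}
Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

\bibitem[Marcinkiewicz and Zygmund(1939)]{MZ1939}
Marcinkiewicz, J. and Zygmund, A. (1939). Quelques in\'egalit\'es pour les op\'erations lin\'eaires. \emph{Fund. Math.} 32, 115--121.

\bibitem[Revuz and Yor(1999)]{RY1999}
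Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edn. Springer.

\bibitem[Schroers(2024)]{S2024}
Schroers, D. (2024). Robust functional data analysis for stochastic evolution equations in infinite dimensions. arXiv:2401.16286. Numbering as in the version of September 2025.

\end{thebibliography}

\end{document}
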